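\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\XS}{\mathcal{X}}
\newcommand{\US}{\mathcal{U}}
\newcommand{\ES}{\mathcal{E}}
\newcommand{\AS}{\mathcal{A}}
\newcommand{\LS}{\mathcal{L}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\codim}{codim}

\title{The Smallest Exact One-Step Learning Rule\\ Is an Actor Critic Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Actor-critic algorithms improve a policy with the help of a learned value function. When this function is approximated by bootstrapping, an error remains in the gradient of the average reward. We ask whether some other online rule with few variables can remove the error. We consider single time scale stochastic approximation rules with $D$ real variables, which control a policy with $K\ge2$ parameters in an environment with $N$ states. No division into an actor and a critic is assumed. We require that the rule does not converge to a non-stationary policy in some open set of environments, and that in one of them it reaches a linearly stable limit with positive probability. For rules driven by one transition at a time, we prove that the least possible $D$ is exactly $N+K$. If $D<2N+K-2$, the limit determines the entire value function. If $D=N+K$, the update at the limit is the tabular temporal difference actor-critic update, up to an invertible matrix and terms whose mean vanishes in every environment. A one-step rule whose limit leaves the value function unconstrained needs $NK$ variables, and $NK+1$ suffice. A fixed window of past transitions and a fixed number of trace decay rates reduce the required dimension by at most a constant factor. Finally, one-step rules which are too small have rest points whose gradient error does not decay with $N$.
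\end{abstract}

\section{Introduction}\label{sec:intro}

A Reinforcement Learning agent improves its policy while it acts in an unknown Markov Decision Process (MDP). In an actor-critic (AC) algorithm the agent keeps two sets of variables. The actor holds the $K$ parameters of the policy. The critic holds an estimate of the values of the $N$ states, and supplies a temporal difference (TD) signal. The values are only a means to an end, since the goal is to solve the $K$ equations $\nabla\eta(\theta)=0$, where $\eta$ is the average reward. In large problems $K$ is far smaller than $N$.

\citet{DM09} studied an AC algorithm under constraints suggested by biology. It runs online, all of its variables move on one time scale, and a single TD signal drives both components. They derived, for its mean dynamics, a bound of the form
\begin{equation}\label{eq:DM}
\liminf_{t\to\infty}\|\nabla\eta(\theta_t)\|\le \frac{B_1}{\Gamma_w}+\frac{B_2}{\Gamma_\eta}+B_3\,\epsilon_{\rm app},
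\end{equation}
where $\Gamma_w,\Gamma_\eta$ are the gains of the critic and $\epsilon_{\rm app}$ is its approximation error. Later analyses removed the first two terms for large gains. The third term has remained.

Two questions arise. The first is whether the third term is a defect of the particular algorithm. A rule with learned features, a second critic, or no critic at all might solve the $K$ equations exactly with a number of variables that depends only on $K$. The second is why a learning system under these constraints should be expected to have values and TD signals in the first place. A convergence proof shows that this architecture works, but says nothing about the alternatives.

We answer both questions by reversing the direction of the argument. We take an arbitrary rule, assume that its limits are stationary policies, and deduce its structure. Such a rule needs on the order of $N$ variables, even with multi-step windows and eligibility traces. Among rules which use one transition at a time, the tabular TD(0) version of the algorithm of Di Castro and Meir has the smallest possible size. Every other rule of that size has the same update at its limit, up to the equivalence described in Theorem \ref{thm:structure}. The value function, the average reward estimate, and the shared TD signal are all conclusions of that theorem.

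Section \ref{sec:previous} reviews related work, and Section \ref{sec:setup} defines the class of rules. The three main theorems are stated and explained in Section \ref{sec:main}. Section \ref{sec:comparison} applies them to known algorithms, Section \ref{sec:examples} gives two rules which meet the bounds, and Section \ref{sec:discussion} discusses what remains open. Complete proofs are in the appendices.

\section{Previous Work}\label{sec:previous}

\subsection{Actor Critic Algorithms}

Compatible function approximation \citep{SMSM00,KT03} shows that $K$ numbers, the coefficients of a projection of the action-value function, determine the gradient. The difficulty lies in learning this projection. \citet{KT03} obtain exact stationarity with a TD(1) critic whose trace is reset at a recurrent state. For $\lambda<1$ their error vanishes only as $\lambda\to1$. The actor-only methods of \citet{MT01} and \citet{BB01} show the same two behaviors. The compatible critic of \citet{WWZZ24} uses a number of steps which grows with the required accuracy.

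For state-value critics, the two time scale analysis of \citet{BSGL09} and the single time scale analyses of \citet{DM09}, \citet{OG22} and \citet{CZ23} give stationarity up to an approximation error. \citet{KARLM24} prove global convergence with a tabular critic. \citet{WKGS21} identify the gap between the AC update and the true gradient, and propose to learn it with a second critic. \citet{G26} computes biased rest points in closed form in a partially observed example. \citet{MUYPD10} avoid values altogether by learning the derivative of the log stationary distribution. Each of these works concerns a given algorithm. We know of no earlier bound on the dimension of an arbitrary rule which seeks a stationary policy.

\subsection{Necessity Results}

The internal model principle \citep{FW76} is the prototype of a theorem which deduces structure from robust performance. \citet{RABE25} show that an agent which can pursue a rich family of goals determines a model of its environment. Our agent has a single goal, and we constrain its learning rule. \citet{FL25} argue on conceptual grounds that policy gradient methods are not free of values. Theorem \ref{thm:structure} and Proposition \ref{prop:examples} give a precise answer for the variables stored by a one-step rule, and the answer depends on their number.

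The proofs borrow several ideas. That an estimating equation is linear in the law of the data, so that its solution sets are flat, is the starting point of the theory of elicitation and identification complexity \citep{LPS08,FK21}. Estimating equations for a \emph{given} vector of statistics are known to be unique up to a matrix factor \citep{DFZ24}; here the main task is to find out which statistics must be estimated. Theorem \ref{thm:structure} is modeled on the classification of large linear spaces of singular matrices, which have a common left or right kernel \citep{D48,F62,AL80,dSP10}. Our matrices obey additional constraints, and we give a direct proof. Theorem \ref{thm:memory} uses the classical count of lines through a point of a variety. A related problem, that of subvarieties of a hypersurface cut out by equations of low degree, is studied by \citet{GGIL22}.

\section{The Problem Setup}\label{sec:setup}

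\subsection{The Environment and the Policy}

Fix a set $\XS$ of $N\ge3$ states with a distinguished state $x^*$, a finite action set $\US$, and a finite set of real rewards which contains $0$ and $1$. A \emph{transition} is a tuple $\xi=(x,u,r,z)$ of a state, an action, a reward and a next state. An \emph{environment} is a kernel $P(r,z|x,u)$ with positive entries. The set $\ES$ of environments is an open subset of an affine space. Actions are drawn from a policy $\mu(u|x,\theta)$, with $\theta\in\R^K$. The symbol $\nabla$ always refers to $\theta$.

\begin{assumption}\label{as:policy}
The policy is positive and twice continuously differentiable in $\theta$. For each $\theta$, the $K$ components of $\psi(x,u)=\nabla\log\mu(u|x,\theta)$ are linearly independent functions on $\XS\times\US$.
\end{assumption}

The second part says that no policy parameter is redundant. Given $\theta$ and $P$, let $Q$ be the transition matrix of the states, $\pi$ its stationary distribution, and
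\[
\rho(x,u,r,z)=\pi(x)\mu(u|x,\theta)P(r,z|x,u)
\]
the stationary law of a transition. We write $\rho(\varphi)$ for the integral of a function $\varphi$, and likewise for other measures. The matrix $\FI=\rho(\psi\psi^\top)$ is invertible by Assumption \ref{as:policy}. We often use the identity $\sum_u\mu(u|x,\theta)\psi(x,u)=0$.

\subsection{Performance Measures}

We allow a known bonus $c(x,u,\theta)$, twice continuously differentiable in $\theta$, and define the average reward by $\eta(\theta,P)=\rho(r+c)$. The usual criterion is $c=0$. Entropy regularization and weight decay are other choices. The \emph{differential value function} $h$, normalized by $h(x^*)=0$, and the \emph{TD signal}
\[
d(\xi)=r+c(x,u,\theta)-\eta+h(z)-h(x)
\]
are defined by Poisson's equation, which is the first identity in
\begin{equation}\label{eq:poisson}
\rho\bigl(\one\{x=x_0\}\,d\bigr)=0\quad(x_0\in\XS),\qquad\qquad \nabla\eta=\rho(\psi d+\nabla c).
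\end{equation}
The second is the standard gradient formula \citep{BSGL09,DM09}. It follows by differentiating $\sum_{u,r,z}\mu Pd=0$ in $\theta$ and averaging over $\pi$. We call $\theta$ \emph{stationary} in $P$ if $\nabla\eta(\theta,P)=0$.

For a fixed $\theta$, a function of a transition is called \emph{null} if it has the form
\begin{equation}\label{eq:null}
\varphi(z)-\varphi(x)+b(x,u),\qquad\text{where}\quad\sum_u\mu(u|x,\theta)b(x,u)=0\ \text{ for all }x .
\end{equation}
These are the familiar shaping and baseline terms. They have mean zero in every environment.

\subsection{Learning Rules}

Let $\xi_n=(x_n,u_n,r_n,x_{n+1})$, and let $\omega_n=(\xi_{n-m+1},\dots,\xi_n)$ be the window of the last $m$ transitions.

\begin{definition}\label{def:rule}
A \emph{rule} of dimension $D$, with window $m$ and distinct decay rates $\lambda_1,\dots,\lambda_J\in(0,1)$, keeps a vector $y_n\in\R^D$, draws $u_n$ from $\mu(\cdot|x_n,\vartheta(y_n))$, and updates
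\begin{equation}\label{eq:rule}
\begin{split}
e_n^j&=\lambda_je_{n-1}^j+g_j(y_n,\omega_n),\qquad 1\le j\le J,\\
y_{n+1}&=y_n+\gamma_n\Bigl(f(y_n,\omega_n)+\sum_{j=1}^JG_j(y_n,\omega_n)e_n^j\Bigr).
\end{split}
\end{equation}
The maps $\vartheta,f,g_j,G_j$ are continuously differentiable in $y$ and otherwise arbitrary. The traces $e^j$ may have any finite dimension, which is not counted in $D$. The initial values are fixed. The steps are positive and nonincreasing, with $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$. A \emph{one-step rule} has $m=1$ and $J=0$.
\end{definition}

The vector $y$ holds everything that is learned, including the policy. It may contain the weights of a nonlinear critic, adaptive features, or a model. The ODE associated with \eqref{eq:rule} is $\dot y=F(y,P)$, where
\begin{equation}\label{eq:mean}
F(y,P)=\Ex f(y,\omega_0)+\sum_{j=1}^J\sum_{k\ge0}\lambda_j^k\,\Ex\bigl[G_j(y,\omega_0)g_j(y,\omega_{-k})\bigr]
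\end{equation}
and the expectations refer to the stationary process under the fixed policy $\vartheta(y)$. A zero $y$ of $F(\cdot,P)$ is a \emph{rest point} in $P$. It is \emph{stable} if all eigenvalues of $\partial_yF(y,P)$ have negative real parts.

\begin{definition}\label{def:exact}
A rule is \emph{exact} in $P$ if, with probability one, $y_n$ does not converge to a point $y$ with $\nabla\eta(\vartheta(y),P)\ne0$. It \emph{settles} at $y$ in $P$ if $y$ is a stable rest point and $y_n\to y$ with positive probability. A pair $(y,P)$ with $F(y,P)=0$ is \emph{faithful} if, for all $(y',P')$ near it,
\[
F(y',P')=0\quad\Longrightarrow\quad\nabla\eta(\vartheta(y'),P')=0 .
\]
\end{definition}

Exactness is a weak demand. It follows, for instance, if $\liminf_n\|\nabla\eta(\vartheta(y_n),P)\|=0$ almost surely. The next lemma, proved in Appendix \ref{app:lock}, passes from the random iterates to the ODE.

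\begin{lemma}\label{lem:lock}\hfill
\begin{enumerate}
\item Almost surely, if $y_n$ converges then its limit is a rest point.
\item A rule started at a stable rest point, with zero traces and with $\sum\gamma_n^2$ small enough, settles there.
\item Suppose that a rule settles at $y$ in $P$. Then in each $P'$ near $P$ it has exactly one rest point near $y$, and it settles there. Hence, if the rule is exact throughout a neighborhood of $P$, then $(y,P)$ is faithful.
\end{enumerate}
\end{lemma}

We state Theorems \ref{thm:structure} and \ref{thm:memory} for faithful pairs. By Lemma \ref{lem:lock}, \emph{they apply to every rule which is exact on an open set of environments and settles in one of them}. The open set may be arbitrarily small, and the rule may be designed for it.

\section{The Size and the Structure of Exact Rules}\label{sec:main}

We denote by $\ES_y$ the set of all environments in which $y$ is a rest point. A quantity which is constant on $\ES_y$ can be read from $y$, without further knowledge of the environment.

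\subsection{One-Step Rules}

\begin{theorem}\label{thm:structure}
Let $K\ge2$, and let $(y,P)$ be a faithful pair of a one-step rule of dimension $D$. Evaluate all quantities at the policy $\theta=\vartheta(y)$.
\begin{enumerate}
\item We have $D\ge N+K$.
\item If $D<2N+K-2$, then $\eta$ and $h$ are constant on $\ES_y$. Moreover, there is a matrix $M$ of rank $N+K$ such that for every transition $\xi$,
\begin{equation}\label{eq:normal}
Mf(y,\xi)=\begin{pmatrix}\bigl(\one\{x=x_0\}\,d(\xi)\bigr)_{x_0\in\XS}\\[2pt] \psi(x,u)\,d(\xi)+\nabla c(x,u,\theta)\end{pmatrix}+\text{null functions}.
\end{equation}
In particular, $M$ is invertible if $D=N+K$.
\item If $D<NK$, then the value functions of the environments in $\ES_y$ with any given average reward span an affine space of dimension $j-1$, where
\[
j<\frac{D}{\max(N,K)} .
\]
\end{enumerate}
\end{theorem}

The right side of \eqref{eq:normal} consists of the tabular TD(0) update and the policy gradient update, driven by the same scalar $d$. We assumed only that $K$ equations hold at the limit, and the rule is forced to solve all $N$ equations of Poisson as well. Part 3 shows that values remain encoded in much larger rules. If $D\le10N$ and $K>10$, for example, then $y$ and at most nine further real numbers determine all $N$ values.

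The proof is given in Appendix \ref{app:structure}. Its idea is as follows. For a fixed $y$, the condition $\rho(f(y,\cdot))=0$ is a system of $D$ linear equations in $\rho$, however nonlinear the rule may be. The policy is stationary on the whole solution set. Differentiating \eqref{eq:poisson} along this set shows that each value function which occurs on it contributes many linear functionals to the span of the $D$ equations. Independent value functions contribute nearly independent functionals, so only a few of them can occur.

\subsection{Windows and Eligibility Traces}

A rule with memory observes correlations between distant times, and its mean field is no longer linear in $\rho$. Such a rule must still be large.

\begin{theorem}\label{thm:memory}
Let $K\ge1$. Suppose that a rule with window $m$ and $J$ decay rates has a faithful pair at which $\partial_yF$ is invertible. Then
\[
D\ge\frac{K+N-1}{m}\quad\text{if }J=0,\qquad\qquad
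D\ge\frac{1}{2m+1}\Bigl(K+\Bigl\lfloor\frac{N-1}{J+1}\Bigr\rfloor\Bigr)\quad\text{if }J\ge1 .
\]
\end{theorem}

The bound does not depend on the dimension of the traces, or on how close the decay rates are to one. In Appendix \ref{app:memory} we construct an affine family of environments in which each resolvent $(I-\lambda_jQ)^{-1}$ is affine, while the gradient still involves the inverse of a large matrix of free entries. On this family $F$ is a polynomial of low degree, so its complex zero set contains many lines. The zero set of the gradient contains few.

\subsection{The Size of the Error}

One might hope that a small rule misses stationarity only by an amount which is negligible for large $N$. For the rest points of one-step rules this is not so.

\begin{theorem}\label{thm:error}
Let $y$ be a rest point in $P$ of a one-step rule of dimension $D$, and let $\theta=\vartheta(y)$. Suppose that $P(r,z|x,u)\ge\kappa\pi(z)$ for $r\in\{0,1\}$ and all $x,u,z$, where $\kappa>0$. Let $\pi_D$ be the stationary probability of the states outside the $2D+1$ most probable ones. Then for each $1\le k\le K$ and $0<t<1$ there is $P'\in\ES_y$, with $|P'-P|\le tP$ entrywise, such that
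\[
\Bigl|\frac{\partial\eta}{\partial\theta_k}(\theta,P')\Bigr|\ \ge\ \frac{t^2\kappa^2\,\FI_{kk}}{8\,\|\psi_k\|_\infty}\;\pi_D .
\]
\end{theorem}

The proof is in Appendix \ref{app:error}. For a uniform $\pi$ we have $\pi_D\ge1-(2D+1)/N$, so the bound stays of constant order until $D$ approaches $N/2$. A rest point is a solution of the ODE. Therefore any guarantee of the form \eqref{eq:DM}, valid in $P'$ for all solutions, has a right side at least this large. If the rule settles at $y$ in $P$ and $t$ is small enough, then by Lemma \ref{lem:lock} the random iterates also reach this wrong limit in $P'$ with positive probability.

\section{A Comparison to Known Convergence Results}\label{sec:comparison}

\subsection*{The Critic's Basis}

The algorithm of \citet{DM09} with $L$ features has $m=1$, $J\le1$ and $D=K+L+1$. Its projection is inactive near an interior limit, and does not affect the proof of part 3 of Lemma \ref{lem:lock}. Suppose that it settles at such a limit and is exact in the nearby environments. Then $L\ge N-1$ when $\lambda=0$ and $K\ge2$, and $3(K+L+1)\ge K+\lfloor(N-1)/2\rfloor$ when $0<\lambda<1$. The same holds if the features depend on $\theta$, or if the critic is a smooth network with $L$ weights. A second critic which corrects the first helps only through the variables that it adds.

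\subsection*{Compatible Features and Time Scales}

An action-value TD($\lambda$) critic with compatible features has $m=2$, $J\le1$ and $D=2K+O(1)$. By Theorem \ref{thm:memory}, when $N$ is large compared with $K$, none of its nondegenerate rest points is faithful, for any fixed $\lambda<1$. This applies to two time scale versions as well, since rescaling the rows of $F$ affects neither faithfulness nor the invertibility of $\partial_yF$. Thus no other choice of $O(K)$ features can replace the limit $\lambda\to1$ of \citet{KT03}.

\subsection*{Small Exact Algorithms}

The regenerative method of \citet{MT01} and the TD(1) critic of \citet{KT03} are exact with $O(K)$ variables. They lie outside Definition \ref{def:rule}, because they hold an undamped trace until the next visit to $x^*$. The mean length of such a cycle is $1/\pi(x^*)$, which equals $N$ for a uniform $\pi$. Methods with growing windows, or with finite differences of shrinking width, are also outside the definition. Some restriction on short-term memory is therefore essential to our bounds.

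\section{Examples}\label{sec:examples}

We give two one-step rules. Both keep $\theta$ and a scalar $\tilde\eta$ with increment $\Gamma(r+c-\tilde\eta)$, where $\Gamma>0$ is a fixed gain. All increments are multiplied by $\gamma_n$.

The \emph{forward rule} also keeps $w:\XS\to\R$ with $w(x^*)=0$. With $\tilde d=r+c-\tilde\eta+w(z)-w(x)$, its increments are
\[
\theta:\ \ \psi\tilde d+\nabla c,\qquad\qquad w(x_0):\ \ \Gamma\one\{x=x_0\}\tilde d\quad(x_0\ne x^*).
\]
Its dimension is $N+K$. For $c=0$ it is the algorithm of \citet{DM09} with $\lambda=0$, indicator features and no projection.

The \emph{backward rule} follows the idea of \citet{MUYPD10}. It keeps $\nu:\XS\to\R^K$ with $\nu(x^*)=0$, and its increments are
\[
\theta:\ \ (\nu(x)+\psi)(r+c-\tilde\eta)+\nabla c,\qquad \nu(z_0):\ \ \Gamma\one\{z=z_0\}\bigl(\nu(x)+\psi-\nu(z)\bigr)\quad(z_0\ne x^*).
\]
Its dimension is $NK+1$.

\begin{proposition}\label{prop:examples}
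Both rules are exact in every environment. If $\eta(\cdot,P)$ has a stationary point with a negative definite Hessian, then for large $\Gamma$, and for suitable initial values and steps, both rules settle at that policy in $P$. If $y$ is a rest point of the backward rule in $P$, the value functions of the environments in $\ES_y$ with the same average reward as $P$ cover an open subset of $\R^{N-1}$.
\end{proposition}

The proof is in Appendix \ref{app:examples}. Such maxima exist even for $c=0$. Let $N>K$, split the states into $K+1$ nonempty groups, and let action $u\in\{0,\dots,K\}$ lead to a uniformly chosen state of group $u$. The reward is $1$ if $u$ differs from the current group, and $0$ otherwise. For the policy $\mu(u)\propto e^{\theta_u}$, with $\theta_0=0$, we get $\eta=1-\sum_u\mu(u)^2$. Its maximum at $\theta=0$ is nondegenerate, and so persists in all nearby positive kernels.

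Part 1 of Theorem \ref{thm:structure} is therefore sharp, and the threshold $NK$ of part 3 is sharp to within one variable. The condition $K\ge2$ is needed, since for $K=1$ the two rules have the same dimension.

\section{Discussion and Future Work}\label{sec:discussion}

We have shown that the approximation term in \eqref{eq:DM} cannot be removed by any small rule of the form \eqref{eq:rule} which settles. For one-step rules, exactness and minimal size together force the AC architecture. This gives a normative reason, within an idealized model, to expect a value representation and a shared TD signal in a biological learner. The conclusion concerns the limit of learning. It does not say that the values are stored in separate units, or that they are easy to decode.

Several questions remain. We do not know whether the dependence on $m$ and $J$ in Theorem \ref{thm:memory} is optimal, and we have not proved analogues of Theorems \ref{thm:structure} and \ref{thm:error} for rules with memory. Our agent acts according to the policy which it optimizes, so off-policy rules are not covered. Finally, the lower bounds use an open set of environments. A small rule can be exact on a thinner class, such as one whose value functions lie in the span of known features, and it would be useful to find the minimal dimension for other structured classes.

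\appendix
\begin{center}\textbf{\Large APPENDIX}\end{center}

\section{Proof of Lemma \ref{lem:lock}}\label{app:lock}

We use the Poisson equation method \citep{BMP90} and a lock-in argument of the kind studied by \citet{B02}.

\emph{The noise.} Put $s_n=(\omega_{n-1},e_{n-1})$. Given the past, $s_{n+1}$ is drawn from a kernel $\mathcal K_{y_n}(s_n,\cdot)$, and $y_{n+1}=y_n+\gamma_nH(y_n,s_{n+1})$, where $H$ is affine in the traces. The functions of $s$ which are affine in the traces form a finite dimensional space, invariant under $\mathcal K_y$. On this space $\mathcal K_y$ is block triangular. One diagonal block is the irreducible transition matrix $T$ of the windows, and the others have the form $\lambda_jT$. Hence $1$ is an algebraically simple eigenvalue, with the constants as eigenvectors. We can therefore write $H=F+\hat H-V$, where $V=\mathcal K_y\hat H$, the term $F$ does not depend on $s$, and all three are continuously differentiable in $(y,P)$. Integration against the stationary law identifies $F$ with \eqref{eq:mean}. Thus
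\begin{equation}\label{eq:split}
H(y_n,s_{n+1})-F(y_n)=\bigl[\hat H(y_n,s_{n+1})-V(y_n,s_n)\bigr]+\bigl[V(y_n,s_n)-V(y_n,s_{n+1})\bigr].
\end{equation}

Fix a closed ball $Y$ and a number $B_e>\max_j\sup_{Y}|g_j|/(1-\lambda_j)$. Suppose that $y_k\in Y$ and that all traces in $s_k$ are bounded by $B_e$. They remain so until the first time $\tau\ge k$ at which $y_\tau\notin Y$. For $k\le l\le\tau$ let
\[
\epsilon_l=\sum_{n=k}^{l-1}\gamma_n\bigl(H(y_n,s_{n+1})-F(y_n)\bigr),\qquad\Sigma_k=\sum_{n\ge k}\gamma_n^2 .
\]
The first bracket in \eqref{eq:split} is a bounded martingale difference. Summation by parts turns the contribution of the second into two boundary terms, of orders $\gamma_k$ and $\gamma_{l-1}$, and a series whose terms are $O(\gamma_{n-1}-\gamma_n+\gamma_{n-1}^2)$. Therefore $\epsilon_l$ converges almost surely on $\{\tau=\infty\}$, and Doob's inequality gives
\begin{equation}\label{eq:noise}
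\Ex\Bigl[\sup_{k\le l\le\tau}|\epsilon_l|^2\Bigm|y_k,s_k\Bigr]\le B(\Sigma_k+\Sigma_k^2).
\end{equation}
The constant $B$ does not depend on the steps and is locally uniform in $P$.

\emph{Part 1.} If $y_n\to y$, the traces are bounded, and $\tau=\infty$ for one of countably many choices of $k,Y,B_e$. Then $\sum\gamma_nF(y_n)$ converges. Since $\sum\gamma_n=\infty$, we get $F(y)=0$.

\emph{Lock-in.} Let $y$ be a stable rest point in $P$. By the implicit function theorem, each $P'$ near $P$ has a unique rest point $y^*$ near $y$, and it is stable. The Lyapunov equation for $\partial_yF(y,P)$ provides an inner product and numbers $a,\delta>0$ such that, for all $P'$ near $P$, we have $|y^*-y|\le\delta/2$ and
\[
\langle y'-y^*,F(y',P')\rangle\le-a|y'-y^*|^2\qquad\text{for }|y'-y^*|\le4\delta .
\]
Let $Y$ be the ball of radius $5\delta$ about $y$, and run the rule in $P'$. Suppose that
\begin{equation}\label{eq:start}
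|y_k-y|\le\delta/2,\qquad\max_j|e^j_{k-1}|\le B_e ,
\end{equation}
and that $\sup_l|\epsilon_l|\le\epsilon\le\delta$. The sequence $\bar y_l=y_l-\epsilon_l-y^*$ satisfies $\bar y_{l+1}=\bar y_l+\gamma_lF(y^*+\bar y_l+\epsilon_l,P')$. As long as $|\bar y_l|\le2\delta$, the Lipschitz continuity of $F$ on $Y$ gives a constant $B'$ with
\begin{equation}\label{eq:contract}
|\bar y_{l+1}|^2\le(1-2a\gamma_l)|\bar y_l|^2+B'\gamma_l(\epsilon+\gamma_l).
\end{equation}
If $\epsilon$ and $\gamma_k$ are small, induction gives $|\bar y_l|\le\delta$, so $|y_l-y^*|\le2\delta$ and $\tau=\infty$. The noise series then converges. Restarting \eqref{eq:contract} at later times, with $\epsilon$ as small as we please, gives $\limsup|\bar y_l|^2\le B'\epsilon/(2a)$, and hence $y_l\to y^*$. By \eqref{eq:noise}, if $\Sigma_k$ is small enough, then \eqref{eq:start} implies convergence to $y^*$ with conditional probability at least $1/2$.

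\emph{Parts 2 and 3.} Part 2 is the case $k=0$, $P'=P$. If the rule settles at $y$ in $P$, then for arbitrarily large $k$ some finite history of transitions leads to \eqref{eq:start}. The iterates are functions of the history alone. Since all kernels and policies are positive, the same history has positive probability in $P'$. So the rule settles at $y^*$ in $P'$. If it is exact in $P'$, then $\vartheta(y^*)$ is stationary in $P'$. \qed

\section{Proof of Theorem \ref{thm:structure}}\label{app:structure}

The point $y$ and the policy $\theta=\vartheta(y)$ are fixed throughout.

\subsection{Rest Points as Linear Constraints}

Let $\LS$ be the vector space of signed measures $\sigma$ on transitions whose $x$ and $z$ marginals agree, and which satisfy $\sigma(x,u)=\sigma(x)\mu(u|x,\theta)$. The functions \eqref{eq:null} are the linear combinations of these constraints. Hence the dual $\LS^*$ is the space of functions of a transition modulo null functions.

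For a subspace $S\subset\LS$, let $S_+$ be the set of its elements with positive entries, and let $S^\perp\subset\LS^*$ be its annihilator. Each $\sigma\in\LS_+$ is a multiple of the law $\rho$ of exactly one environment, namely $\sigma(x,u,r,z)/\sigma(x,u)$, and every environment arises in this way. Call $S$ \emph{stationary} if $S_+$ is nonempty and $\theta$ is stationary in all the corresponding environments.

The set $\ES_y$ corresponds to the positive elements of
\[
S^y=\{\sigma\in\LS:\ \sigma(f(y,\cdot))=0\},\qquad\codim S^y\le D .
\]
The gradient is a real analytic function on $S^y_+$, which is convex and open in $S^y$. By faithfulness it vanishes near one point. It therefore vanishes on all of $S^y_+$, and $S^y$ is stationary.

\subsection{A Bilinear Map}

Let $\Psi$ be the span of $\psi_1,\dots,\psi_K$, and let $\AS$ be the space of functions $a(x,u)=\varphi(x)+\alpha^\top\psi(x,u)$. By Assumption \ref{as:policy} this representation is unique, and $\dim\AS=N+K$. Let $\mathcal V$ be the space of triples $v=(s,\eta,h)$, with $s,\eta\in\R$, $h\in\R^\XS$ and $h(x^*)=0$. Its dimension is $N+1$. Define a linear map $\Theta:\AS\otimes\mathcal V\to\LS^*$ by
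\[
\Theta(a\otimes v)=a(x,u)\bigl(s(r+c)-\eta+h(z)-h(x)\bigr)+s\,\alpha^\top\nabla c .
\]
For $\sigma\in\LS_+$ let $v(\sigma)=(1,\eta,h)$ hold the average reward and the values of its environment. This is a smooth function of $\sigma$. By \eqref{eq:poisson}, if $S$ is stationary then
\begin{equation}\label{eq:key}
\sigma\bigl(\Theta(a\otimes v(\sigma))\bigr)=0\qquad\text{for all }\sigma\in S_+,\ a\in\AS .
\end{equation}

\begin{lemma}\label{lem:kernel}
The kernel of $\Theta$ consists of the tensors $1\otimes(0,0,h)+a\otimes(0,1,0)$ with $a\in\Psi$.
\end{lemma}

\begin{proof}
These tensors are mapped to null functions. Conversely, take a basis of $\AS$ in which $a_1=1$, the elements $a_1,\dots,a_N$ span the functions of $x$, and the rest span $\Psi$. Suppose that the image of $\sum_ia_i\otimes(s_i,\eta_i,h_i)$ has the form \eqref{eq:null}. A null function does not depend on $r$. Comparing $r=1$ with $r=0$ gives $\sum s_ia_i=0$, so all $s_i$ vanish. Comparing $z$ with $x^*$ gives $\sum_ia_i(x,u)h_i(z)=\varphi(z)-\varphi(x^*)$. Hence $h_1=\varphi-\varphi(x^*)$, and $h_i=0$ for $i\ge2$. What remains is $-\sum\eta_ia_i=b$. Averaging over $u$ gives $\eta_i=0$ for $i\le N$.
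\end{proof}

\begin{lemma}\label{lem:tangent}
Let $S$ be stationary and $\sigma\in S_+$, and let $t$ be the rank at $\sigma$ of the derivative of $v$ along $S$. There is a subspace $\AS_\sigma\subset\AS$, of dimension at least $N+K-t$, with $\Theta(\AS_\sigma\otimes v(\sigma))\subset S^\perp$.
\end{lemma}

\begin{proof}
Let $\dot v$ be the derivative of $v$ at $\sigma$ in a direction $\dot\sigma\in S$. Differentiating \eqref{eq:key} gives
\[
\dot\sigma\bigl(\Theta(a\otimes v(\sigma))\bigr)=-\sigma\bigl(\Theta(a\otimes\dot v)\bigr).
\]
As $\dot\sigma$ varies, $\dot v$ ranges over a space of dimension $t$. So $t$ linear conditions on $a$ make the right side vanish for all $\dot\sigma\in S$.
\end{proof}

\begin{lemma}\label{lem:count}
Let $S$ be stationary, with a constant average reward $\eta_0$ on $S_+$. Let $j$ be the dimension of the linear span $V$ of $v(S_+)$. Then $j\le N$ and $\codim S\ge j(N+K-j)+1$.
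\end{lemma}

\begin{proof}
The space $V$ lies in the hyperplane $\eta=\eta_0s$. Hence $j\le N$ and $(0,1,0)\notin V$. All derivatives of $v$ along $S$ lie in $V_0=V\cap\{s=0\}$, which has dimension $j-1$. Choose $\sigma_1,\dots,\sigma_j\in S_+$ such that the $v(\sigma_i)$ form a basis of $V$. The sum
\[
\mathcal Y=\sum_{i=1}^j\AS_{\sigma_i}\otimes v(\sigma_i)
\]
is direct. By Lemma \ref{lem:tangent}, $\dim\mathcal Y\ge j(N+K-j+1)$ and $\Theta(\mathcal Y)\subset S^\perp$.

Suppose that a tensor of the form given in Lemma \ref{lem:kernel} lies in $\AS\otimes V$. If $a\ne0$, then $1$ and $a$ are independent, which forces $(0,1,0)\in V$. So $a=0$, and $\mathcal Y\cap\ker\Theta\subset1\otimes V_0$. We conclude that $\dim S^\perp\ge j(N+K-j+1)-(j-1)$.
\end{proof}

\subsection{Conclusion of the Proof}

For each average reward $\eta_0$ attained on $\ES_y$, the subspace
\[
S(\eta_0)=\{\sigma\in S^y:\ \sigma(r+c-\eta_0)=0\}
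\]
is stationary and has codimension at most $D+1$ in $\LS$. Its value functions span an affine space of dimension $j-1$, where by Lemma \ref{lem:count},
\begin{equation}\label{eq:j}
1\le j\le N,\qquad j(N+K-j)\le D .
\end{equation}

\emph{Part 3.} If $D<NK$, then \eqref{eq:j} gives $(N-j)(K-j)>0$, and so $j<\min(N,K)$. Hence $N+K-j>\max(N,K)$, and the claim follows from \eqref{eq:j}.

\emph{Part 2.} For $2\le j\le N$, concavity in $j$ and $K\ge2$ give
\[
j(N+K-j)\ge\min\{2(N+K-2),\,NK\}\ge2N+K-2 .
\]
So if $D<2N+K-2$, then $j=1$ for every $\eta_0$. In other words, $v$ is constant on each $S(\eta_0)_+$. Every point of $S^y_+$ lies in one of these subspaces, whose codimension in $S^y$ is at most one. The derivative of $v$ along $S^y$ therefore has rank at most one everywhere.

Suppose that $v(\sigma_1)\ne v(\sigma_2)$ for some $\sigma_1,\sigma_2\in S^y_+$. Their average rewards $\eta_1,\eta_2$ must then differ. The two vectors are independent, since both have $s=1$. By Lemma \ref{lem:tangent}, the space $\mathcal Y=\AS_{\sigma_1}\otimes v(\sigma_1)+\AS_{\sigma_2}\otimes v(\sigma_2)$ has dimension at least $2(N+K-1)$, and $\Theta(\mathcal Y)\subset(S^y)^\perp$. Let $a_1\otimes v(\sigma_1)+a_2\otimes v(\sigma_2)$ lie in $\ker\Theta$. By Lemma \ref{lem:kernel}, its $s$ component gives $a_2=-a_1$, and its $\eta$ component gives $(\eta_1-\eta_2)a_1\in\Psi$. So $\dim(\mathcal Y\cap\ker\Theta)\le K$, and $D\ge2(N+K-1)-K=2N+K-2$. This is a contradiction.

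Hence $v$ is constant on $S^y_+$. Lemma \ref{lem:tangent}, with $t=0$, gives $\Theta(\AS\otimes v)\subset(S^y)^\perp$, and the latter space is spanned by the components of $f(y,\cdot)$. Taking for $a$ the state indicators and $\psi_1,\dots,\psi_K$ gives \eqref{eq:normal}. Since $v$ has $s=1$, Lemma \ref{lem:kernel} shows that $\Theta$ is injective on $\AS\otimes v$. So $M$ has rank $N+K$.

\emph{Part 1.} Either $D\ge2N+K-2\ge N+K$, or part 2 applies and $D\ge\operatorname{rank}M=N+K$. \qed

\section{Proof of Theorem \ref{thm:memory}}\label{app:memory}

Put $\ell=\lfloor(N-1)/(J+1)\rfloor$. Let $q=m$ if $J=0$, and $q=2m+1$ otherwise. We show that $qD\ge\ell+K$.

\subsection{Changing the Rewards}

Given $\theta$ and $P$, let $\mathcal H=\{v\in\R^\XS:\pi(v)=0\}$, and let $Z$ be the inverse of $I-Q$ on $\mathcal H$. The signed measure
\[
\beta_0(r,z)=\bigl(\one\{r=1\}-\one\{r=0\}\bigr)\pi(z)
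\]
integrates $r$ to one and every function of $z$ to zero.

\begin{lemma}\label{lem:reward}
Let $v\in\mathcal H$ and $\alpha\in\R^K$ be such that $P+(v(x)+\psi^\top\alpha)\beta_0$ is an environment. At the policy $\theta$, this perturbation preserves the law of $(x,u,z)$ and the average reward. It adds $Zv$ to $h$, up to a constant, and it adds $\rho\bigl(\psi\,(Zv)(z)\bigr)+\FI\alpha$ to the gradient.
\end{lemma}

\begin{proof}
The $z$ marginal of $\beta_0$ is zero, and the mean reward in state $x$ grows by $v(x)$. This gives all but the last claim. The new TD signal is $d+Zv(z)-Zv(x)$, whose integral against $\beta_0$ is one. Now use \eqref{eq:poisson} and $\sum_u\mu\psi=0$.
\end{proof}

\subsection{A Generic Environment}

For fixed $y$ and $\theta$, the functions $F(y,\cdot)$ and $\nabla\eta(\theta,\cdot)$ are rational and have no poles on $\ES$. They extend holomorphically to complex kernels with unit row sums near any environment.

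\begin{lemma}\label{lem:generic}
Under the assumptions of Theorem \ref{thm:memory}, there is a pair $(y,P)$ with $F(y,P)=0$ such that, for $\theta=\vartheta(y)$,
\begin{enumerate}
\item the matrix $Q$ has $N$ distinct eigenvalues, and
\item $\nabla\eta(\theta,\cdot)$ vanishes at all complex zeros of $F(y,\cdot)$ near $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Near the given faithful pair, the zeros of $F$ form the graph of a continuously differentiable map $y^*(\cdot)$ on an open set of environments. With $\theta^*=\vartheta\circ y^*$, we have $\nabla\eta(\theta^*(P),P)=0$ on this set. Let $\mathcal O$ be the open subset on which the derivative of $y^*$ has its maximal rank $p$.

Take $P_1\in\mathcal O$ and $\theta=\theta^*(P_1)$. Differentiating at $P_1$ gives $\nabla^2\eta\cdot\partial_P\theta^*=-\partial_P\nabla\eta$. The right side maps onto $\R^K$, by Lemma \ref{lem:reward}. So the Hessian is invertible, and for $P$ near $P_1$ the only stationary point near $\theta$ is $\theta^*(P)$.

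At this fixed $\theta$, the affine map $P\mapsto Q$ is onto the matrices with unit row sums. Some of these are triangular with distinct diagonal entries. The discriminant of the characteristic polynomial of $Q$ is therefore a nonzero polynomial in $P$. Perturb $P_1$ slightly so that it does not vanish. Then restore the stationarity of $\theta$ by Lemma \ref{lem:reward}, with $v=0$ and a small $\alpha$, which leaves $Q$ unchanged. We obtain $P\in\mathcal O$ which satisfies part 1 and has $\theta^*(P)=\theta$. Put $y=y^*(P)$.

Near $P$, the real zero set of $F(y,\cdot)$ is a fiber of $y^*$. By the constant rank theorem it is a submanifold of codimension $p$. The derivative $\partial_PF=-\partial_yF\cdot\partial_Py^*$ has rank $p$ at $P$. Choose $p$ components of $F(y,\cdot)$ with independent differentials. Their real zero set is a submanifold of codimension $p$ which contains the fiber, so the two agree near $P$, and $\nabla\eta(\theta,\cdot)$ vanishes there. By the holomorphic implicit function theorem, the complex zero set of these components is locally a graph over a polydisc, whose real points parametrize the real zero set. The gradient is holomorphic on this polydisc and vanishes at its real points. It therefore vanishes identically, which proves part 2.
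\end{proof}

\subsection{A Family on Which the Mean Field Is Polynomial}

Fix the pair of Lemma \ref{lem:generic}. Put $R_j=(I-\lambda_jQ)^{-1}$ for $1\le j\le J$, and put $\lambda_0=1$ and $R_0=Z$.

\begin{lemma}\label{lem:UW}
There are real matrices $U$ of size $N\times\ell$ and $W$ of size $\ell\times N$ such that the columns of $U$ lie in $\mathcal H$, the rows of $W$ sum to zero, and
\[
WZU=I,\qquad WR_jU=0\quad(1\le j\le J).
\]
\end{lemma}

\begin{proof}
The restriction of $Q$ to $\mathcal H$ has distinct eigenvalues, so it has a real cyclic vector $v$. Let column $i$ of $U$ be $U_i=Q^{(J+1)(i-1)}v$, and let $\chi(t)=\prod_{j=0}^J(1-\lambda_jt)$. The polynomials $\chi(t)/(1-\lambda_jt)$ form a basis of the polynomials of degree at most $J$, as evaluation at the points $1/\lambda_j$ shows. Hence the vectors $\chi(Q)R_jU_i$ span the same space as the vectors $Q^kv$ with $0\le k<(J+1)\ell$. The latter are independent, since $(J+1)\ell\le N-1$. So the $(J+1)\ell$ vectors $R_jU_i\in\mathcal H$, together with the constant vector, are independent. We may prescribe $W$ on them freely.
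\end{proof}

Let $W_i$ be row $i$ of $W$, and let $\beta$ be the column of the $\ell$ signed measures
\[
\beta_i(r,z)=\one\{r=0\}W_i(z)-(W_ih)\beta_0(r,z).
\]
Each $\beta_i$ has total mass zero and $z$ marginal $W_i$, and it integrates $d(x,u,\cdot,\cdot)$ to zero. Let $\Xi=(E,b,C,\alpha)$ consist of matrices of sizes $\ell\times\ell$, $\ell\times1$, $K\times\ell$ and $K\times1$. Writing $U(x)$ for row $x$ of $U$, we define
\[
P_\Xi=P+\bigl(U(x)E+\psi^\top C\bigr)\beta+\bigl(U(x)b+\psi^\top\alpha\bigr)\beta_0 .
\]

\begin{lemma}\label{lem:family}
For small $\Xi$, the components of $F(y,P_\Xi)$ are polynomials in $\Xi$ of degree at most $q$. There is a fixed $K\times\ell$ matrix $C_0$ such that
\begin{equation}\label{eq:grad}
\nabla\eta(\theta,P_\Xi)=\FI\bigl(\alpha+(C_0+C)(I-E)^{-1}b\bigr).
\end{equation}
\end{lemma}

\begin{proof}
By analyticity it suffices to consider real $\Xi$. The new transition matrix is $Q_\Xi=Q+UEW$. Since the columns of $U$ lie in $\mathcal H$, its stationary distribution is still $\pi$. Hence the probability of a given string of $k$ transitions is a polynomial of degree at most $k$. This covers the first term of \eqref{eq:mean}, and also the terms with lag $k<m$, which involve at most $2m-1$ transitions. For each $j$ the remaining terms sum to
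\[
\lambda_j^m\sum_{x,x'}\bigl[(I-\lambda_jQ_\Xi)^{-1}\bigr]_{xx'}\ \Ex\bigl[G_j\bigm|\omega\text{ starts at }x'\bigr]\ \Ex\bigl[g_j\one\{\omega\text{ ends at }x\}\bigr].
\]
Each expectation has degree at most $m$. Since $WR_jU=0$, direct multiplication gives $(I-\lambda_jQ_\Xi)^{-1}=R_j+\lambda_jR_jUEWR_j$, which has degree at most one. This proves the first claim.

Under $P_\Xi$, the old TD signal $d$ has conditional mean $U(x)b$ given $x$. Its average over $\pi$ is zero, so $\eta$ is unchanged. Up to a constant, the new value function is $h+\hat h$, where $(I-Q_\Xi)\hat h=Ub$. Since $WZU=I$, a solution is $\hat h=ZU\zeta$ with $\zeta=(I-E)^{-1}b$. The new TD signal $d+\hat h(z)-\hat h(x)$ has integral $W\hat h=\zeta$ against $\beta$, and integral one against $\beta_0$. By \eqref{eq:poisson}, $\nabla\eta(\theta,P)=0$ and $\sum_u\mu\psi=0$, the new gradient is $\rho(\psi\,\hat h(z))+\FI(C\zeta+\alpha)$. The first term is a fixed linear function of $\zeta$, which we write as $\FI C_0\zeta$.
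\end{proof}

\subsection{Counting Lines}

Let $\mathcal Z\subset\C^{(\ell+K)(\ell+1)}$ be the common zero set of the homogeneous parts, of degrees $1,\dots,q$, of the $D$ polynomials $F(y,P_\Xi)$. It contains the origin and is defined by at most $qD$ equations. A nonempty complex affine variety defined by $k$ equations has codimension at most $k$ (see, e.g., \citealp{H92}). So
\begin{equation}\label{eq:lower}
\dim\mathcal Z\ge(\ell+K)(\ell+1)-qD .
\end{equation}
If $\Xi\in\mathcal Z$, then $F(y,P_{t\Xi})=0$ for small $t$. By Lemma \ref{lem:generic} and \eqref{eq:grad},
\[
t(\alpha+C_0b)+\sum_{i\ge0}t^{i+2}(C+C_0E)E^ib=0
\]
for small $t$. After the invertible linear substitution $\alpha'=\alpha+C_0b$, $C'=C+C_0E$, the set $\mathcal Z$ is thus contained in
\[
\mathcal Z'=\{(E,b,C',\alpha'):\ \alpha'=0,\ \ C'E^ib=0\text{ for all }i\ge0\}.
\]
Split $\mathcal Z'$ according to the dimension $k\in\{0,\dots,\ell\}$ of the span of $b,Eb,E^2b,\dots$. A pair $(E,b)$ with a given $k$ is specified by the independent vectors $b,\dots,E^{k-1}b$, by the $k$ coordinates of $E^kb$ in this basis, and by the action of $E$ on a complementary coordinate subspace, of which there are finitely many. This makes $\ell k+k+\ell(\ell-k)=\ell^2+k$ parameters. The matrix $C'$ vanishes on the span, and so has $K(\ell-k)$ parameters. Since $K\ge1$, each piece has dimension at most $\ell^2+K\ell$. Comparing with \eqref{eq:lower} gives $qD\ge\ell+K$. \qed

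\section{Proof of Theorem \ref{thm:error}}\label{app:error}

We use $\mathcal H$, $Z$ and $\beta_0$ from Appendix \ref{app:memory}, and write $B_\psi=\|\psi_k\|_\infty$. For $v\in\mathcal H$ with $\|v\|_\infty\le1$, and for $|a_1|,|a_2|\le t\kappa/2$, let
\[
P_{a_1,a_2}=P+a_1\frac{\psi_k(x,u)}{B_\psi}\one\{r=0\}\pi(z)v(z)+a_2\,v(x)\beta_0(r,z).
\]
Both perturbations have total mass zero, and $|P_{a_1,a_2}-P|\le tP$. So this is an environment. Neither perturbation changes $Q$, since the first averages to zero over $u$ and the second has zero $z$ marginal. Hence $\pi$ is unchanged, and
\[
F(y,P_{a_1,a_2})=a_1L_1v+a_2L_2v
\]
for two linear maps $L_1,L_2$ into $\R^D$.

Choose $v$ to be an extreme point of the polytope given by $\|v\|_\infty\le1$, $\pi(v)=0$ and $L_1v=L_2v=0$. There are $2D+1$ equations. So at most $2D+1$ coordinates of $v$ lie strictly between $-1$ and $1$, since otherwise $v$ could be moved in two opposite directions. In the inner product weighted by $\pi$ we therefore have $\|v\|_\pi^2\ge\pi_D$. All the environments $P_{a_1,a_2}$ now belong to $\ES_y$.

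The first perturbation changes neither $\eta$ nor $h$, so the gradient in $P_{a_1,0}$ is affine in $a_1$. Applying Lemma \ref{lem:reward} to $P_{a_1,0}$ gives, for some constants $b_0,b_1,b_2$,
\[
\frac{\partial\eta}{\partial\theta_k}(\theta,P_{a_1,a_2})=b_0+b_1a_1+b_2a_2+a_1a_2\frac{\FI_{kk}}{B_\psi}\langle v,Zv\rangle_\pi .
\]
Put $\hat h=Zv$, so that $v=\hat h-Q\hat h$. By Jensen's inequality,
\[
2\langle v,\hat h\rangle_\pi-\|v\|_\pi^2=\|\hat h\|_\pi^2-\|Q\hat h\|_\pi^2\ge0 ,
\]
and so $\langle v,Zv\rangle_\pi\ge\pi_D/2$. Multiply the derivative by the sign of $a_1a_2$ and average over the four choices $a_1,a_2=\pm t\kappa/2$. Only the last term survives. For one of the four choices, the derivative thus has absolute value at least $(t\kappa/2)^2\,\FI_{kk}\pi_D/(2B_\psi)$. \qed

\section{Proof of Proposition \ref{prop:examples}}\label{app:examples}

Let $A$ be the matrix $\operatorname{diag}(\pi)(Q-I)$ with the row and the column of $x^*$ removed. It has a negative diagonal, and it is strictly diagonally dominant because $Q(x,x^*)>0$. So its eigenvalues have negative real parts.

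In both rules, write the ODE as $\dot\theta=G(\theta,p)$ and $\dot p=\Gamma H(\theta,p)$, where $p$ collects the remaining variables. The map $H$ is affine in $p$, and $H_p=\partial H/\partial p$ is block triangular. Its diagonal blocks are $-1$ and $A$ for the forward rule, and $-1$ and $K$ copies of $A^\top$ for the backward rule. So $H(\theta,\cdot)$ has a unique zero $p^*(\theta)$.

For the forward rule, \eqref{eq:poisson} shows that this zero is $\tilde\eta=\eta$, $w=h$, and that $G(\theta,p^*(\theta))=\nabla\eta$. For the backward rule, differentiating $\pi(z_0)=\sum_x\pi(x)Q(x,z_0)$ in $\theta$ shows that the zero is $\tilde\eta=\eta$, $\nu=\nabla\log\pi-\nabla\log\pi(x^*)$. Since $\nabla\log\rho=\nabla\log\pi(x)+\psi$ and $\rho(r+c-\eta)=0$, we again get $G(\theta,p^*(\theta))=\nabla\eta$. In both cases the rest points are exactly the points $(\theta,p^*(\theta))$ with $\theta$ stationary. Exactness follows from part 1 of Lemma \ref{lem:lock}.

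We use the standard eigenvalue separation for singularly perturbed linear systems \citep[Chapter 2]{KKO86}. If $H_p$ is invertible, then as $\Gamma\to\infty$, $K$ eigenvalues of the Jacobian tend to those of $G_\theta-G_pH_p^{-1}H_\theta$, and the others, divided by $\Gamma$, tend to those of $H_p$. The first matrix is the derivative of $G(\theta,p^*(\theta))$, that is, $\nabla^2\eta$. If it is negative definite, the rest point is stable for large $\Gamma$, and part 2 of Lemma \ref{lem:lock} applies.

Finally, let $y$ be a rest point of the backward rule in $P$. Apply Lemma \ref{lem:reward} with any small $v\in\mathcal H$, and choose $\alpha$ so that the gradient remains zero. The average reward and the state transition probabilities under each action are unchanged. So $p^*(\theta)$ is unchanged, and $y$ is still a rest point. The value function changes by $Zv-Zv(x^*)$, which covers a neighborhood of zero in $\R^{N-1}$. \qed

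\end{document}
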